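\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{mathtools,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\vpi}{\bm{\pi}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\hV}{\hat V}
\newcommand{\hP}{\hat P}
\newcommand{\lP}{\underline P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Sample Complexity Bounds for\\ Constrained Markov Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained Markov Potential Games (CMPGs) model agents that pursue their own rewards under a shared safety constraint. Alatur, Ramponi, He and Krause showed that coordinate ascent learns a Nash policy in such a game, given a solver for single-agent constrained problems. They derived explicit sample complexities from fifteen further lemmas, which rely on strong duality, a primal-dual analysis and an external regret theorem. We give a short, self-contained proof of their theorem and of both rates. Two elementary lemmas replace the fifteen, and the only probabilistic tools are the Azuma--Hoeffding and Chernoff bounds. With a generative model, the solver scans a one-parameter family of softmax policies; this also repairs an error in the original argument. For safe exploration, it underestimates every transition probability and counts the missing mass as cost; this improves the rate from $H^{10}/\eps^5$ to $H^8/\eps^3$.
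\end{abstract}

\section{Introduction}

In multi-agent reinforcement learning, safety often depends on what the agents do together: no driver alone determines whether two cars collide. \citet{alatur} introduced \emph{Constrained Markov Potential Games} (CMPGs) to study such coupled constraints. In their algorithm, the agents take turns improving their policies, each by solving a \emph{Constrained Markov Decision Process} (CMDP).

Their main result is that this algorithm learns an $\eps$-Nash policy from polynomially many samples. It consists of a reduction to a CMDP solver (their Theorem~2) and two explicit rates (their Corollaries~1 and~2).\footnote{All references to that paper concern the arXiv version of June 2023. Our theorems and corollaries carry the same numbers as their counterparts there.} The reduction is the easy part. The difficulty lies in the solver, which must return a \emph{Markov} policy that is \emph{exactly} feasible in an unknown model. We prove both parts, without appealing to any earlier result on CMPGs or on learning CMDPs. Our contributions are the following:
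\begin{enumerate}
\item We derive the convergence theorem and the reduction, for the original algorithms and with the original constants, from one deterministic lemma (Sections~\ref{sec:known} and~\ref{sec:learn}). This is the classical potential argument, which we only condense.
\item With a generative model, we prove the rate $\tO(H^8/(\eps^3\zeta^2))$, where $H$ is the horizon and $\zeta$ the Slater constant (Section~\ref{sec:gen}). One lemma replaces their Lemmas~2--13. It needs no strong duality, dual regret, sensitivity bound or averaging of policies. We use a different solver, and show that the original one can return infeasible policies.
\item With safe exploration, we prove the rate $\tO(H^8/(\eps^3\kappa^2))$, where $\kappa$ is the slack of a baseline policy (Section~\ref{sec:safe}). This is smaller than the original rate by a factor $(H/\eps)^2$. One lemma, again for a different solver, replaces their Lemmas~14--16, including the regret theorem of \citet{bura} that is quoted there.
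\end{enumerate}

\section{Related Work}

\textbf{Markov Potential Games:} That a bounded potential forces improvement paths to end goes back to \citet{monderer}. Markov potential games were studied by \citet{leonardos}, and the sample-based coordinate ascent scheme is due to \citet{song}.

\medskip\noindent
\textbf{Constrained Markov Decision Processes:} The description of policies by occupancy measures is standard \citep{altman}. \citet{vaswani} and \citet{liu} obtain exact feasibility with a sharper dependence on the horizon than ours. Their analyses are primal-dual, and their algorithms return mixtures of policies. A mixture cannot serve directly as an update in a CMPG, because the other agents would no longer face a Markov environment. Like these authors, we restrict the Lagrange multiplier to a grid. Like \citet{yin} and \citet{liu}, we use that backward induction makes later values independent of earlier empirical transitions. Smoothing by entropy and searching over a single multiplier appears in \citet{ying}, and certifying optimality by a Lagrangian maximizer that exhausts the budget is the argument of \citet{everett}. Our observation is that these devices together make iteration and mixing unnecessary.

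\medskip\noindent
\textbf{Safe Exploration:} The closest work to Section~\ref{sec:safe} is the SWEET algorithm of \citet{huang}. From it we take the rule of playing the most uncertain certified policy, and the idea of arguing along a segment that starts at the baseline. SWEET measures uncertainty by truncated value functions, for which error bounds and concavity must be proved. We measure it by missing probability mass, for which the error bound is immediate and which is affine in the occupancy measure. Entrywise lower estimates of transitions were used for other problems by \citet{ashok} and \citet{rosenberg}. The counting of visits is as in \citet{jaksch}.

\medskip\noindent
\textbf{Constrained Markov Games:} \citet{jordan} learn Nash policies in CMPGs without turn-taking, using a proximal method under different assumptions. We are not aware of a later proof of the rates of \citet{alatur}.

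\section{Background and Problem Definition}

\textbf{Notation:} We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. In our bounds, $\tO$ hides a constant and a single logarithm of the problem parameters, including $1/\eps$ and $1/\delta$.

\subsection{Constrained Markov Potential Games}

There are $n$ agents, $S$ states and $H$ steps, and agent $i$ has $A_i$ actions. The first state is drawn from $\mu$. At step $h$, the joint action $a$ in state $s$ yields rewards $r_{i,h}(s,a)\in[0,1]$ for $i\in[n]$, costs $c_{j,h}(s,a)\in[0,1]$ for $j\in[k]$, and a next state drawn from $P_h(\cdot|s,a)$.

\medskip\noindent
\textbf{Policies and Values:} A policy $\pi_i$ of agent $i$ is Markov: it specifies an action distribution for each step and state. Under $\vpi=(\pi_i,\vpi_{-i})$ the agents randomize independently. For a reward or cost $l$, let $V^l(\vpi)=\mathbb E_{\vpi}\sum_{h=1}^H l_h(s_h,a_h)\in[0,H]$.

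\medskip\noindent
\textbf{Potential Function:} We assume that some function $\Phi$ satisfies
\begin{equation}\label{eq:pot}
V^{r_i}(\pi_i',\vpi_{-i})-V^{r_i}(\vpi)=\Phi(\pi_i',\vpi_{-i})-\Phi(\vpi)\qquad\text{for all } i,\ \vpi,\ \pi_i'.
\end{equation}

\noindent
\textbf{Nash Policies:} Given thresholds $\alpha_j\in[0,H]$, a joint policy is \emph{feasible} if $V^{c_j}(\vpi)\le\alpha_j$ for all $j$. We call $\pi_i$ an \emph{$\eps$-best response} to $\vpi_{-i}$ if $(\pi_i,\vpi_{-i})$ is feasible and no feasible $(\pi_i',\vpi_{-i})$ raises $V^{r_i}$ by more than $\eps$. A joint policy is \emph{$\eps$-Nash} if each of its components is an $\eps$-best response to the others.

\subsection{Constrained Markov Decision Processes}

A CMDP is the case $n=1$. Fixing $\vpi_{-i}$ and averaging the rewards, costs and transitions over the other agents' actions gives the \emph{induced CMDP} of agent $i$, with $S$ states and $A_i$ actions. Its feasible $\eps$-optimal policies are exactly the $\eps$-best responses to $\vpi_{-i}$. One transition of it is simulated by drawing the other agents' actions and then one transition of the game.

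\section{Solving Constrained Markov Potential Games}\label{sec:known}

Algorithm~\ref{alg:ca} is the coordinate ascent scheme of \citet{alatur}. As in their work, it needs a starting point.

\begin{assumption}\label{as:start}
A feasible joint policy $\vpi^0$ is given.
\end{assumption}

\begin{algorithm}[ht]
\caption{Coordinate ascent \citep{alatur}}\label{alg:ca}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Each agent $i$ proposes a policy $\hat\pi_i^t$.
\State Each agent $i$ forms an estimate $\eps_i^t$ of its gain $g_i^t=V^{r_i}(\hat\pi_i^t,\vpi_{-i}^{t-1})-V^{r_i}(\vpi^{t-1})$.
\If{$\max_i\eps_i^t\le\eps/2$} \Return $\vpi^{t-1}$ \EndIf
\State $\vpi^t\gets(\hat\pi_j^t,\vpi_{-j}^{t-1})$ for some $j\in\arg\max_i\eps_i^t$.
\EndFor
\State \Return $\vpi^T$
\end{algorithmic}
\end{algorithm}

For $0\le b<\eps/2$, call round $t$ \emph{$b$-accurate} if, for every $i$, the proposal $\hat\pi_i^t$ is an $(\eps/2-b)$-best response to $\vpi_{-i}^{t-1}$ and $|\eps_i^t-g_i^t|\le b$. All proofs are given in the supplementary material.

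\begin{lemma}\label{lem:ascent}
If $T\ge nH/(\eps/2-b)$ and every executed round is $b$-accurate, then Algorithm~\ref{alg:ca} returns an $\eps$-Nash policy.
\end{lemma}

With known transitions, the algorithm is called CA-CMPG. Its proposals are $\eps/2$-best responses and its gains are exact, so the case $b=0$ gives the following.

\begin{theorem}\label{thm:known}
Under Assumption~\ref{as:start}, for any $\eps>0$, CA-CMPG with $T\ge 2nH/\eps$ returns an $\eps$-Nash policy.
\end{theorem}

\section{Learning in Unknown Constrained Markov Potential Games}\label{sec:learn}

Now the transitions are unknown, while $\mu$, the rewards and the costs are known. A \emph{sample} is one observed transition. We assume that the game has a positive \emph{Slater constant}
\[
\zeta=\min_i\ \min_{\vpi_{-i}}\ \max_{\pi_i}\ \min_j\ \bigl(\alpha_j-V^{c_j}(\pi_i,\vpi_{-i})\bigr).
\]
A \emph{solver} is a procedure that, on the CMDP induced for agent $i$ by a feasible joint policy, uses at most $\mathcal F_C(S,A_i,H,\zeta,\delta',\eps')$ samples and returns an $\eps'$-best response with probability at least $1-\delta'$.

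The algorithm CA-CMPG-E is Algorithm~\ref{alg:ca} with proposals from a solver, run with $\eps'=\eps/4$ and $\delta'=\delta/(2nT)$. In round $t$, the agents play $M$ episodes of $\vpi^{t-1}$ and $M$ episodes of each $(\hat\pi_i^t,\vpi_{-i}^{t-1})$. The estimate $\eps_i^t$ is the difference between agent $i$'s two average returns.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:start} holds, and let $\eps>0$ and $\delta\in(0,1)$. For any integers $T\ge\frac{4nH}{\eps}$ and $M\ge\frac{16H^2}{\eps^2}\log\frac{4nT}{\delta}$, CA-CMPG-E returns an $\eps$-Nash policy with probability at least $1-\delta$. The number of samples is at most
\[
T\sum_{i=1}^n\mathcal F_C\Bigl(S,A_i,H,\zeta,\frac{\delta}{2nT},\frac\eps4\Bigr)+(n+1)TMH.
\]
\end{theorem}

The choices $T=\frac{4nH}{\eps}$ and $M=\frac{32H^2}{\eps^2}\log\frac{32n^2H}{\eps\delta}$ of \citet{alatur}, treated as integers as they are there, meet these conditions. Since $n+1\le2n$, we recover their bound
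\[
\sum_{t=1}^T\sum_{i=1}^n\mathcal F_C\Bigl(S,A_i,H,\zeta,\frac{\eps\delta}{8n^2H},\frac\eps4\Bigr)+\frac{256n^2H^4}{\eps^3}\log\frac{32n^2H}{\eps\delta}.
\]

It remains to construct solvers. As in the original corollaries, there is now a single cost $c$ with threshold $\alpha$. We take $\eps\le H$, since otherwise $\vpi^0$ is already $\eps$-Nash. In both corollaries, $T$ and $M$ are the smallest integers allowed by Theorem~\ref{thm:main}. The solvers are described for a CMDP with $S$ states and $A$ actions.

\subsection{Generative model}\label{sec:gen}

A generative model returns an independent draw from $P_h(\cdot|s,a)$ for any query $(h,s,a)$. Algorithm~\ref{alg:gen} puts a price $\lambda$ on cost and raises it until the softmax policy fits the budget. The softmax keeps the cost from jumping, so at the first sufficient price, if it is positive, the budget is almost exhausted.

\begin{algorithm}[ht]
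\caption{Softmax solver (generative model)}\label{alg:gen}
\begin{algorithmic}[1]
\State Draw $N$ samples for each $(h,s,a)$. Let $\hP$ be the empirical model and $\hV$ its value function.
\For{$\lambda=0,\ U/J,\ 2U/J,\ \dots,\ U$}
\State Starting from $Q^\lambda_{H+1}=0$, compute for $h=H,\dots,1$:
\Statex \qquad\quad $Q^\lambda_h(s,a)=r_h(s,a)-\lambda c_h(s,a)+\sum_{s'}\hP_h(s'|s,a)\max_{a'}Q^\lambda_{h+1}(s',a')$.
\State Define $\pi^\lambda_h(a|s)\propto\exp(Q^\lambda_h(s,a)/\tau)$.
\If{$\hV^c(\pi^\lambda)\le\alpha-\eta$} \Return $\pi^\lambda$ \EndIf
\EndFor
\State \Return $\pi^U$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:gen}
Suppose that some policy of the CMDP has cost at most $\alpha-\zeta$, where $\zeta>0$. For $\eps\in(0,H]$ and $\delta\in(0,1)$, set
\[
\eta=\frac{\eps\zeta}{15H},\quad U=\frac{4H}{\zeta},\quad \tau=\frac{\eta}{H\log(2A)},\quad J=\Bigl\lceil\frac{UH^3}{\tau\eta}\Bigr\rceil,\quad N=\Bigl\lceil\frac{H^4}{2\eta^2}\log\frac{4(J+3)SAH}{\delta}\Bigr\rceil.
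\]
With probability at least $1-\delta$, Algorithm~\ref{alg:gen} returns a feasible $\eps$-optimal policy. It uses $SAHN=\tO\bigl(SAH^7/(\eps^2\zeta^2)\bigr)$ samples.
\end{lemma}

Substituting this solver into Theorem~\ref{thm:main} gives the first rate.

\begin{corollary}\label{cor:gen}
Suppose that Assumption~\ref{as:start} holds and $\zeta>0$ is known. With probability at least $1-\delta$, CA-CMPG-E with Algorithm~\ref{alg:gen} returns an $\eps$-Nash policy. Its sample complexity is
\[
\tO\Bigl(\frac{nSH^8\sum_iA_i}{\eps^3\zeta^2}+\frac{n^2H^4}{\eps^3}\Bigr).
\]
\end{corollary}

\noindent
\textbf{Remark:} The original solver cannot be kept. Algorithm~3 of \citet{alatur} draws $N$ samples per triple, with $N$ logarithmic in $S$, and its output plays uniformly at states of empirical occupancy zero. Take $n=1$, $H=2$, actions $\{0,1\}$, a fixed first state and a uniformly random second state. Let reward and cost be zero at step~1 and equal to the action at step~2, and let $\alpha=\zeta=1/4$. At most $2N$ states have positive empirical occupancy at step~2. So every output has reward and cost at least $(1-2N/S)/2$, and is infeasible for large $S$. Started from the policy that always plays $0$, with $\eps=1/4$, coordinate ascent accepts such a proposal with high probability. The faulty step is their Lemma~12, which asserts concentration for all policies at once. We need concentration for only $J+3$ policies.

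\subsection{Safe exploration without a generative model}\label{sec:safe}

Here the agents can only play whole episodes, and every joint policy that they play should be feasible. We use the baseline assumption of \citet{alatur}.\footnote{They denote the slack by $c$ and give their solver the exact cost of the baseline. If that cost is known instead of $\kappa$, we run our solver with the exact slack, which is at least $\kappa$.}

\begin{assumption}\label{as:base}
There is a known $\kappa>0$ such that, for every feasible $\vpi$, each agent $i$ can obtain a policy $\pi^\circ$ with $V^c(\pi^\circ,\vpi_{-i})\le\alpha-\kappa$.
\end{assumption}

The solver keeps a \emph{lower model} $\lP$. If $(h,s,a)$ has been visited $N\ge1$ times, with empirical transition frequencies $\hP_h(\cdot|s,a)$, set
\begin{equation}\label{eq:lower}
\lP_h(s'|s,a)=\Bigl(\sqrt{\hP_h(s'|s,a)}-\sqrt{L/N}\Bigr)_+^2,
\end{equation}
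where $L$ is a confidence parameter. Unvisited rows are zero. Every row sums to at most one. For a policy $\pi$, define its occupancy measure in the lower model by
\begin{equation}\label{eq:flow}
q_1^\pi(s,a)=\mu(s)\pi_1(a|s),\qquad q_{h+1}^\pi(s',a')=\pi_{h+1}(a'|s')\sum_{s,a}q^\pi_h(s,a)\lP_h(s'|s,a).
\end{equation}
Write $\ip ql=\sum_{h,s,a}q_h(s,a)l_h(s,a)$. The \emph{missing mass} of $\pi$ and the set of \emph{certified} policies are
\[
u(\pi)=H-\ip{q^\pi}{1},\qquad \mathcal C=\{\pi^\circ\}\cup\{\pi:\ip{q^\pi}{c}+u(\pi)\le\alpha\}.
\]

\begin{algorithm}[ht]
\caption{Missing-mass solver (safe exploration)}\label{alg:safe}
\begin{algorithmic}[1]
\For{$t=1,\dots,K$}
\State Compute $\lP$, $u$ and $\mathcal C$ from the episodes so far, and choose $\pi^t\in\arg\max_{\pi\in\mathcal C}u(\pi)$.
\If{$u(\pi^t)\le\eta$} \Return $\hat\pi\in\arg\max_{\pi\in\mathcal C}\ip{q^\pi}{r}$ \EndIf
\State Play $\pi^t$ for one episode.
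\EndFor
\State \Return $\pi^\circ$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:safe}
Suppose that a policy $\pi^\circ$ of the CMDP with cost at most $\alpha-\kappa$ is given, where $\kappa>0$. For $\eps\in(0,H]$ and $\delta\in(0,1)$, set
\[
\eta=\frac{\eps\kappa}{2H},\qquad B=\Bigl\lceil\frac{169S^2AH^4}{\eta^2}\Bigr\rceil,\qquad L=\Bigl\lceil2\log\frac{4S^2AHB}{\delta}\Bigr\rceil,\qquad K=BL.
\]
With probability at least $1-\delta$, Algorithm~\ref{alg:safe} plays only feasible policies and returns a feasible $\eps$-optimal policy. It uses at most $KH=\tO\bigl(S^2AH^7/(\eps^2\kappa^2)\bigr)$ samples.
\end{lemma}

\begin{corollary}\label{cor:safe}
Suppose that Assumptions~\ref{as:start} and~\ref{as:base} hold. With probability at least $1-\delta$, CA-CMPG-E with Algorithm~\ref{alg:safe} plays only feasible policies and returns an $\eps$-Nash policy. Its sample complexity is
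\[
\tO\Bigl(\frac{nS^2H^8\sum_iA_i}{\eps^3\kappa^2}+\frac{n^2H^4}{\eps^3}\Bigr).
\]
\end{corollary}

As $\eps\le H$, this implies the original bound, which has $H^{10}/\eps^5$ in place of $H^8/\eps^3$.

\section{Conclusion}

The sample complexity bounds for CMPGs follow from a potential argument and two one-dimensional arguments: one over the price of cost, and one along a segment from the baseline to an optimal policy. We have not tried to optimize the power of $H$. It would be interesting to find an equally short proof for safe exploration with a linear dependence on $S$.

\begin{thebibliography}{99}\small
\bibitem[Alatur et~al.(2023)]{alatur} P.~Alatur, G.~Ramponi, N.~He and A.~Krause. Provably learning Nash policies in constrained Markov potential games. arXiv:2306.07749, 2023.
\bibitem[Altman(1999)]{altman} E.~Altman. \emph{Constrained Markov Decision Processes}. Chapman and Hall, 1999.
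\bibitem[Ashok et~al.(2019)]{ashok} P.~Ashok, J.~K\v{r}et\'insk\'y and M.~Weininger. PAC statistical model checking for Markov decision processes and stochastic games. \emph{CAV}, 2019.
\bibitem[Azuma(1967)]{azuma} K.~Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Math. J.}, 19, 1967.
\bibitem[Bura et~al.(2022)]{bura} A.~Bura, A.~HasanzadeZonuzy, D.~Kalathil, S.~Shakkottai and J.-F.~Chamberland. DOPE: Doubly optimistic and pessimistic exploration for safe reinforcement learning. \emph{NeurIPS}, 2022.
\bibitem[Everett(1963)]{everett} H.~Everett. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. \emph{Operations Research}, 11, 1963.
\bibitem[Hoeffding(1963)]{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem[Huang et~al.(2023)]{huang} R.~Huang, J.~Yang and Y.~Liang. Safe exploration incurs nearly no additional sample complexity for reward-free RL. \emph{ICLR}, 2023. arXiv:2206.14057.
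\bibitem[Jaksch et~al.(2010)]{jaksch} T.~Jaksch, R.~Ortner and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{JMLR}, 11, 2010.
\bibitem[Jordan et~al.(2024)]{jordan} P.~Jordan, A.~Barakat and N.~He. Independent learning in constrained Markov potential games. \emph{AISTATS}, 2024. arXiv:2402.17885.
\bibitem[Leonardos et~al.(2022)]{leonardos} S.~Leonardos, W.~Overman, I.~Panageas and G.~Piliouras. Global convergence of multi-agent policy gradient in Markov potential games. \emph{ICLR}, 2022.
\bibitem[Liu et~al.(2025)]{liu} C.~Liu, Y.~Li and L.~F.~Yang. Near-optimal sample complexity for online constrained MDPs. \emph{NeurIPS}, 2025. arXiv:2602.15076.
\bibitem[Monderer and Shapley(1996)]{monderer} D.~Monderer and L.~S.~Shapley. Potential games. \emph{Games and Economic Behavior}, 14, 1996.
\bibitem[Okamoto(1959)]{okamoto} M.~Okamoto. Some inequalities relating to the partial sum of binomial probabilities. \emph{Ann. Inst. Statist. Math.}, 10, 1959.
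\bibitem[Rosenberg et~al.(2020)]{rosenberg} A.~Rosenberg, A.~Cohen, Y.~Mansour and H.~Kaplan. Near-optimal regret bounds for stochastic shortest path. \emph{ICML}, 2020.
\bibitem[Song et~al.(2021)]{song} Z.~Song, S.~Mei and Y.~Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? arXiv:2110.04184, 2021.
\bibitem[Vaswani et~al.(2022)]{vaswani} S.~Vaswani, L.~F.~Yang and C.~Szepesv\'ari. Near-optimal sample complexity bounds for constrained MDPs. \emph{NeurIPS}, 2022. arXiv:2206.06270.
\bibitem[Yin et~al.(2020)]{yin} M.~Yin, Y.~Bai and Y.-X.~Wang. Near-optimal provable uniform convergence in offline policy evaluation for reinforcement learning. arXiv:2007.03760, 2020.
\bibitem[Ying et~al.(2021)]{ying} D.~Ying, Y.~Ding and J.~Lavaei. A dual approach to constrained Markov decision processes with entropy regularization. arXiv:2110.08923, 2021.
\end{thebibliography}

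\appendix
\part*{Supplementary Material}

We use two classical tail bounds. The first is the Azuma--Hoeffding inequality \citep{hoeffding,azuma}. If $Y_1,\dots,Y_d$ are martingale differences and each lies, given the past, in an interval of length $w$, then for $x>0$,
\begin{equation}\label{eq:ah}
\Pr\bigl[Y_1+\dots+Y_d\ge x\bigr]\le\exp\bigl(-2x^2/(dw^2)\bigr).
\end{equation}
The second is the square-root form of the Chernoff bound \citep{okamoto}. If $\hat p$ is the mean of $N$ independent Bernoulli$(p)$ variables, then for $L>0$,
\begin{equation}\label{eq:ok}
\Pr\bigl[\,|\sqrt{\hat p}-\sqrt p|>\sqrt{L/N}\,\bigr]\le2e^{-L}.
\end{equation}
It follows from the usual bound $e^{-N\,\mathrm{kl}(p',p)}$ on the tail beyond $p'$, since $\mathrm{kl}(p',p)\ge(\sqrt{p'}-\sqrt p)^2$.

\section{Solving Constrained Markov Potential Games (Section~\ref{sec:known})}

\begin{proof}[Proof of Lemma~\ref{lem:ascent}]
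Any two joint policies are linked by $n$ unilateral changes, so by \eqref{eq:pot} their potentials differ by at most $nH$. Each update raises $\Phi$ by $g_j^t>\eps/2-b$. Hence $T$ updates are impossible, and the stopping test succeeds in some round $t$. There $g_i^t\le\eps/2+b$ for all $i$, so no feasible deviation from $\vpi^{t-1}$ gains more than $(\eps/2+b)+(\eps/2-b)=\eps$. Every iterate is feasible, being either $\vpi^0$ or the result of a best response.
\end{proof}

\section{Learning in Unknown Constrained Markov Potential Games (Section~\ref{sec:learn})}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the history before round $t$, and suppose that all earlier rounds were $\eps/4$-accurate, so that $\vpi^{t-1}$ is feasible. Agent $i$'s solver fails with probability at most $\delta/(2nT)$. The error $\eps_i^t-g_i^t$ is a signed sum of $2M$ centered returns, each divided by $M$. By \eqref{eq:ah} with $d=2M$ and $w=H/M$,
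\[
\Pr\bigl[|\eps_i^t-g_i^t|>\eps/4\bigr]\le2\exp\bigl(-M\eps^2/(16H^2)\bigr)\le\delta/(2nT).
\]
So the first failure of either kind occurs in round $t$ with probability at most $\delta/T$. With probability at least $1-\delta$ there is no failure, and Lemma~\ref{lem:ascent} applies with $b=\eps/4$. Each round uses $n$ solver calls and $(n+1)M$ episodes of length $H$.
\end{proof}

\section{Generative Model (Section~\ref{sec:gen})}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
Fix an optimal feasible policy $\pi^*$ and a policy $\pi^\circ$ with $V^c(\pi^\circ)\le\alpha-\zeta$. Note that $15\eta\le\zeta\le H$.

\medskip\noindent
\textbf{1. Concentration:} Let $\pi$ be $\pi^*$, $\pi^\circ$, or $\pi^\lambda$ for one of the $J+1$ grid points, and let $l\in\{r,c\}$. Write $V_h,\hV_h\in[0,H]^S$ for the true and empirical $l$-values of $\pi$ from step $h$ on. Since $Q^\lambda$ is computed backwards, $\hV_{h+1}$ is a function of $\hP_{h+1},\dots,\hP_H$ alone, and so is independent of $\hP_h$. By \eqref{eq:ah}, for each $(h,s,a)$,
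\[
\Pr\Bigl[\Bigl|\sum_{s'}(\hP_h-P_h)(s'|s,a)\,\hV_{h+1}(s')\Bigr|>\frac\eta H\Bigr]\le2e^{-2N\eta^2/H^4}.
\]
With probability at least $1-\delta$, none of these $2(J+3)SAH$ events occurs, which we now assume. The Bellman equations and the identity $\hP_h\hV_{h+1}-P_hV_{h+1}=(\hP_h-P_h)\hV_{h+1}+P_h(\hV_{h+1}-V_{h+1})$ give $\|\hV_h-V_h\|_\infty\le\eta/H+\|\hV_{h+1}-V_{h+1}\|_\infty$. Thus, for all these $\pi$ and $l$,
\begin{equation}\label{eq:conc}
|\hV^l(\pi)-V^l(\pi)|\le\eta.
\end{equation}

\noindent
\textbf{2. Two properties of the softmax:} If $p(a)\propto e^{Q(a)/\tau}$, then
\[
\sum_ap(a)Q(a)=\tau\log\sum_ae^{Q(a)/\tau}+\tau\sum_ap(a)\log p(a)\ge\max_aQ(a)-\tau\log A.
\]
Now $Q^\lambda$ is the optimal action-value function of the empirical model with reward $r-\lambda c$. By backward induction, $\pi^\lambda$ loses at most $H\tau\log A\le\eta$ in that model. That is, for every policy $\pi$,
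\begin{equation}\label{eq:lag}
\hV^r(\pi)-\hV^r(\pi^\lambda)\le\lambda\bigl(\hV^c(\pi)-\hV^c(\pi^\lambda)\bigr)+\eta.
\end{equation}
Next, raising $\lambda$ by $\gamma=U/J$ lowers each $Q^\lambda_h(s,a)$ by an amount in $[0,H\gamma]$. So each action probability is multiplied by at least $e^{-H\gamma/\tau}$, and each trajectory probability by at least $e^{-H^2\gamma/\tau}\ge1-\eta/H$. Since the cost of a trajectory lies in $[0,H]$,
\begin{equation}\label{eq:step}
\hV^c(\pi^{\lambda+\gamma})\ge\hV^c(\pi^\lambda)-\eta.
\end{equation}

\noindent
\textbf{3. Feasibility:} By \eqref{eq:lag} with $\lambda=U$ and $\pi=\pi^\circ$, and then \eqref{eq:conc},
\[
\hV^c(\pi^U)\le\hV^c(\pi^\circ)+\frac{H+\eta}{U}\le\alpha-\zeta+\eta+\frac\zeta2\le\alpha-\eta.
\]
So some grid point passes the test. Let $\lambda$ be the first one. By \eqref{eq:conc}, $V^c(\pi^\lambda)\le\alpha$.

\medskip\noindent
\textbf{4. Reward sub-optimality:} If $\lambda>0$, the previous grid point failed the test, so \eqref{eq:step} gives $\hV^c(\pi^\lambda)>\alpha-2\eta$. Also $\hV^c(\pi^*)\le\alpha+\eta$. Hence, whether or not $\lambda=0$, the right side of \eqref{eq:lag} at $\pi=\pi^*$ is at most $3U\eta+\eta$. Applying \eqref{eq:conc} twice,
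\[
V^r(\pi^*)-V^r(\pi^\lambda)\le3(U+1)\eta\le15H\eta/\zeta=\eps.\qedhere
\]
\end{proof}

\section{Safe Exploration Without a Generative Model (Section~\ref{sec:safe})}

\begin{proof}[Proof of Lemma~\ref{lem:safe}]
Fix an optimal feasible policy $\pi^*$. Note that $\eta\le\kappa\le H$ and $e^L\ge Le^{L/2}\ge4S^2AHK/\delta$.

\medskip\noindent
\textbf{1. Concentration:} Regard the successive next states at each $(h,s,a)$ as drawn independently in advance. Apply \eqref{eq:ok} to every $(h,s,a,s')$ and every count $N\in[K]$. With probability at least $1-\delta/2$, the entries \eqref{eq:lower} always satisfy $0\le\sqrt P-\sqrt{\lP}\le2\sqrt{L/N}$, which we now assume. Then $0\le P-\lP\le4\sqrt{PL/N}$ entrywise. By Cauchy--Schwarz, a row visited $N$ times has deficit
\begin{equation}\label{eq:def}
m_h(s,a):=1-\sum_{s'}\lP_h(s'|s,a)\le4\sqrt{SL/N}\le6\sqrt{SL/(N+1)}.
\end{equation}
The last bound also holds for $N=0$, where the deficit is $1$.

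\medskip\noindent
\textbf{2. Feasibility:} The true occupancy measure $\rho^\pi$ obeys \eqref{eq:flow} with $P$ in place of $\lP$, and $V^l(\pi)=\ip{\rho^\pi}{l}$. Since $\lP\le P$, the vector $\rho^\pi-q^\pi$ is nonnegative, and its total mass is $u(\pi)$. Therefore, for every $\pi$ and $l\in\{r,c\}$,
\begin{equation}\label{eq:sand}
\ip{q^\pi}{l}\le V^l(\pi)\le\ip{q^\pi}{l}+u(\pi).
\end{equation}
In particular, every policy in $\mathcal C$ is feasible.

\medskip\noindent
\textbf{3. Reward sub-optimality:} Suppose that the stopping test succeeds, so that $u\le\eta$ on $\mathcal C$. For $\theta\in[0,1]$, put
\[
q^\theta=(1-\theta)q^{\pi^\circ}+\theta q^{\pi^*},\qquad u^\theta=(1-\theta)u(\pi^\circ)+\theta u(\pi^*).
\]
Summing \eqref{eq:flow} over the current action gives linear equations that do not involve $\pi$, so $q^\theta$ satisfies them too. By induction on $h$, the policy $\pi_h(a|s)\propto q_h^\theta(s,a)$, chosen arbitrarily at states of zero mass, therefore has occupancy measure $q^\theta$ in the lower model and missing mass $u^\theta$. By \eqref{eq:sand} for $\pi^\circ$ and $\pi^*$,
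\[
f(\theta):=\ip{q^\theta}{c}+u^\theta\le\alpha-(1-\theta)\kappa+u^\theta.
\]
As $u(\pi^\circ)\le\eta\le\kappa$, we have $f(0)\le\alpha$. Let $\theta\in[0,1]$ be largest with $f(\theta)\le\alpha$. The corresponding policy lies in $\mathcal C$, so $u^\theta\le\eta$. Either $\theta=1$ or $f(\theta)=\alpha$, and in both cases $1-\theta\le\eta/\kappa$. By \eqref{eq:sand} and the choice of $\hat\pi$,
\[
V^r(\hat\pi)\ge\ip{q^\theta}{r}\ge\theta V^r(\pi^*)-u^\theta\ge V^r(\pi^*)-H\eta/\kappa-\eta\ge V^r(\pi^*)-\eps.
\]

\noindent
\textbf{4. Termination:} By \eqref{eq:flow}, the mass lost between steps $h$ and $h+1$ is $\sum_{s,a}q^\pi_h(s,a)m_h(s,a)$. So each of the $H$ steps lacks mass at most $\ip{q^\pi}{m}$, and
\begin{equation}\label{eq:leak}
u(\pi)\le H\ip{q^\pi}{m}\le H\ip{\rho^\pi}{m}.
\end{equation}
Let $X_t=\sum_hm_h(s_h,a_h)\in[0,H]$ be the sum along episode $t$, with the deficits computed before that episode, and let $X_t=0$ if the episode is not played. Let $\bar X_t$ be its expectation given the past. By \eqref{eq:def}, the $j$-th visit to a triple $(h,s,a)$ contributes at most $6\sqrt{SL/j}$. The final counts $N_h(s,a)$ sum to at most $KH$, so Cauchy--Schwarz gives
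\[
\sum_{t=1}^KX_t\le12\sqrt{SL}\sum_{h,s,a}\sqrt{N_h(s,a)}\le12SH\sqrt{ALK}.
\]
By \eqref{eq:ah}, $\sum_t(\bar X_t-X_t)\le H\sqrt{KL}$ outside an event of probability at most $e^{-2L}\le\delta/2$, which we also exclude. If all $K$ stopping tests failed, \eqref{eq:leak} would give $\bar X_t=\ip{\rho^{\pi^t}}{m}>\eta/H$ for every $t$, and hence
\[
K\eta/H<13SH\sqrt{ALK}.
\]
This says that $K<169S^2AH^4L/\eta^2\le BL=K$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:safe}]
Apply Theorem~\ref{thm:main} with the solver of Lemma~\ref{lem:safe}, counting the play of an infeasible policy as a failure of the solver. Until a failure occurs, the iterates and proposals are feasible. So Assumption~\ref{as:base} supplies the baselines, and the evaluation episodes also use only feasible policies.
\end{proof}

\end{document}
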